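# End-to-End Voting: Byzantine-Tolerant Gradient Coding near the Cut-Set Load in Tiered Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study exact, single-pass aggregation of $k$ partial gradients through edge servers with overlapping cells, when at most $b_1$ devices and $b_2$ edge servers in the whole system are Byzantine. The load bound of TiBroco scales as $(2b_1+1)(2b_2+1)$. It holds when every edge server must decode, but we show that it fails for general schemes. If the edge servers compute no gradients, we prove in every topology that the device load is at least $(2b_1+1)k/n^*$, where $n^*$ is the least number of devices still heard after $2b_2$ edge servers are removed. For cyclic topologies we extend the bound to computing edge servers. Over a large field, we construct a code that attains the bound under a divisibility condition. Without that condition, it attains the bound up to rounding with $2b_1+1$ replaced by $2b_1+2R$, where $R$ is the number of coverage regions and $2b_1+2R\le n^*$. Each device broadcasts one vector. Each edge server sends at most two vectors and a short header, plus one vector if it computes. No constant below two suffices for all topologies.**

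## I. Introduction

Training at the wireless edge spreads gradient computation over many devices. Their results reach a parameter server (PS) through edge servers (ESs), which aggregate what they hear and may compute gradients themselves. Neighboring cells often overlap, so one broadcast can reach several ESs.

Messages at both tiers can be corrupted, and exact recovery then requires redundant computation. In a single tier, DRACO [2] shows that tolerating $b$ Byzantine workers takes $2b+1$ copies of each data partition. Han, Sohn and Moon [1] proposed TiBroco for two tiers. Their system has $k$ partitions and $L$ ESs, and ES $i$ hears $f_i$ devices. Each ES computes $r_s$ partitions and each device computes $r_w$. Their main theorem states that tolerating $b_1$ Byzantine devices and $b_2$ Byzantine ESs in the system requires

$$r_w\ge\frac{(2b_1+1)(2b_2+1)\,k^*}{\sum_{i=1}^L f_i},\qquad k^*:=k-\frac{r_sL}{2b_2+1}.\tag{1}$$

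The proof of (1) assumes that every ES recovers a prescribed linear combination of gradients exactly. The PS does not need this, because an adversary who spends devices on misleading one ES has fewer left for other cells. In this paper we remove the assumption. The main difficulty is communication. An ES that cannot decode does not know which results to aggregate, and forwarding all $f_i$ of them defeats the purpose of the hierarchy.

**Main contributions.** Let $n^*$ be the least number of devices still heard after $2b_2$ ESs are removed.

- Theorem 1 replaces (1) by $r_w\ge(2b_1+1)k^*/n^*$. It covers every topology when $r_s=0$, and every $r_s$ in cyclic topologies, which include the ring of [1]. Encoders may be nonlinear and messages may have any length.
- Theorem 2 attains this load over a large field, exactly under a divisibility condition and approximately otherwise. However deeply the cells overlap, an ES sends two vectors and a header, plus one vector if $r_s>0$. On long rings, the new load is smaller than (1) by a factor approaching a value between $(2b_2+1)/2$ and $2b_2+1$.
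- Theorem 3 gives a code for cyclic topologies with one vector and one extra symbol per ES when $r_s=0$. If $L\ge2b_1+2b_2+1$, it uses only $2b_1+2b_2+1$ copies of each partition.
- Theorem 4 shows that the constant two is optimal. At the minimum load, some topologies need $2-4/L$ vectors from an ES, and a four-cell ring can need $3/2$.

Our adversary is the one in the statement of [1, Theorem 1], with a system-wide budget. The TiBroco code also withstands a stronger attack, in which every ES separately receives $b_1$ corrupted words. We do not claim that protection for our codes.

**Related works.** Gradient coding began with [3], and we use its fractional repetition idea and the polynomial codes of [4], [5]. The closest successor of [1] is the work of Gholami et al. [7]. It finds the communication cost of linear hierarchical codes with adversaries at both tiers. Its cells are disjoint and have separate adversary budgets, so it still needs $(2b_1+1)(2b_2+1)$ copies of each partition. Tang et al. [6] obtain a product formula for stragglers, and Zhang et al. [8] treat stragglers and collusion. Hofmeister et al. [9] reduce single-tier replication through interaction and computation at the PS. We use neither.

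Our cut condition follows the classical indistinguishability argument for Byzantine networks [10]. Attaching reliabilities to inner decisions is Forney's generalized minimum distance decoding [11], and Theorem 3 is an application of it. Weighting several candidates by reliability is familiar from soft-decision decoding [12]. Theorem 2(b) uses the list-decoding theorem of Brakensiek, Gopi and Makam [13]. The value of nonlinear relays in adversarial networks is known from [14], [15], and cut-set bounds for computing under link errors appear in [16]. Our main new ingredient is a relay rule of constant length for arbitrary overlap, together with its converse.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. A *symbol* is an element of the finite field $\mathbb F=\mathbb F_q$, and a *vector* consists of $d$ symbols.

## II. Proposed Coded Learning Scheme

### A. Background: Gradient Aggregation

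In one iteration, partition $j\in[k]$ yields a partial gradient $\mathbf g_j$, and the PS needs $\mathbf g=\sum_j\mathbf g_j$. We treat the $\mathbf g_j$ as arbitrary elements of $\mathbb F^d$. This covers quantized gradients and makes message length well defined.

### B. End-to-End Decoding with Overlapping Cells

Each of the $n$ devices is heard by a nonempty set of ESs. For $A\subseteq[L]$, let $n_A$ be the number of devices heard by exactly the ESs in $A$. We call $A$ a *region* if $n_A>0$. Let $R$ be the number of regions and $\Delta$ the largest size of a region $A$. Then $f_i=\sum_{A\ni i}n_A$. The setting of [1] has $\Delta\le2$.

A topology is *cyclic* if the ESs lie on a cycle, every region is an arc of fewer than $L$ ESs, and arcs of equal length have equal $n_A$. A *ring* has $L\ge3$, with $u$ devices on each arc of length one, $v$ on each arc of length two, and no others.

**Definition 1.** *A scheme places at most $r_w$ partitions on each device and at most $r_s$ on each ES, where both loads are integers. Each device broadcasts a function of its partial gradients. Each ES sends the PS a function of its partial gradients and the words it hears. All functions are deterministic. The scheme is secure if the PS recovers $\mathbf g$ whenever the messages of at most $b_1$ devices and $b_2$ ESs are replaced arbitrarily.*

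The adversary knows all inputs. As in the error model of [1], a Byzantine device may deliver different words to different ESs. We assume $L\ge2b_2+1$ and put $m=L-2b_2$.

**Definition 2.** *The effective number of devices and the cut-set load are*

$$n^*=\min_{T\subseteq[L],\,|T|=2b_2}\ \sum_{A\not\subseteq T}n_A,\qquad r_w^*=\frac{(2b_1+1)k^*}{n^*}.\tag{2}$$

We assume $n^*>0$ and $k^*>0$. If $k^*\le0$, the ESs can do all the work using [2].

A small example shows that (1) does not hold for all secure schemes. Let $L=5$, $b_1=b_2=1$ and $r_s=0$. The regions are $\{i,5\}$ for $i\in[4]$, each with $t$ devices, where $t$ divides $k$. Each region splits the dataset evenly, and every device sends the sum of its gradients. ES $i\le4$ forwards the total of its region, and ES 5 forwards the majority of the four totals. At most two of the five messages are wrong, so a majority vote at the PS succeeds. The load is $k/t$, whereas (1) demands $9k/(8t)$.

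In the general scheme, an ES turns the words from each region into *ballots* for the desired sum. It reports which ballots agree and divides its uplink among the competing values. The PS looks for a value that explains all reports within one adversary budget.

## III. Theoretical Guarantees and Code Construction

### A. Fundamental Lower Bound

**Theorem 1.** *If $r_s=0$ or the topology is cyclic, every secure scheme satisfies*

$$r_w\ge r_w^*=\frac{(2b_1+1)k^*}{n^*}.\tag{3}$$

*For every topology and every $r_s$, every secure scheme satisfies $r_w\ge(2b_1+1)k^*/n$.*

We first characterize the feasible placements. Let $E_j$ be the set of ESs that hold partition $j$.

**Lemma 1.** *With unrestricted message lengths, a placement admits a secure scheme if and only if the following holds. For every $j$ and every $T\supseteq E_j$ with $|T|=2b_2$, at least $2b_1+1$ devices holding $j$ are heard by an ES outside $T$.*

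*Proof:* Suppose the condition fails for $j$ and $T$. Split the holders heard outside $T$ into sets $B,B'$ of size at most $b_1$. Split $T$ into halves $F,F'$. Take two inputs that differ only in $\mathbf g_j$.

Under the first input, let $B$ send its messages for the second. Under the second input, let $B'$ send its messages for the first. Each ES outside $T$ then sends the same message in both executions. In the first execution, corrupt $F$ to send what it sends in the second. In the second, corrupt $F'$ to send what it sends in the first. The PS sees identical messages for two different sums, so the scheme is not secure.

Conversely, let every node forward everything. Take two executions that look the same to the PS, and let $T$, of size $2b_2$, contain the Byzantine ESs of both. If $E_j\not\subseteq T$, an ES that is honest in both reports $\mathbf g_j$. Otherwise some holder of $j$ heard outside $T$ is honest in both. Hence the executions agree on every $\mathbf g_j$. ■

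*Proof of Theorem 1:* Put $e_j=|E_j|$. Since $\sum_je_j\le r_sL$,

$$\sum_{j=1}^k\Big(1-\frac{e_j}{2b_2+1}\Big)_+\ge k^*.\tag{4}$$

In particular, at least $k^*$ partitions have $e_j\le2b_2$. Each lies on at least $2b_1+1$ devices by Lemma 1, which proves the last assertion.

If $r_s=0$, apply Lemma 1 to a minimizing $T$ in (2) and sum over $j$. This gives $n^*r_w\ge(2b_1+1)k$.

Now let the topology be cyclic. Give a device $w$ whose arc has length $\ell_w$ the weight

$$\omega_w=\min\{1,(m+\ell_w-1)/L\}.$$

For a set $S$ of $m$ ESs, the arcs of length $\ell$ that meet $S$ have starting points $S-\{0,\dots,\ell-1\}$ in $\mathbb Z_L$. This set grows with each increment of $\ell$ until it is all of $\mathbb Z_L$. Its size is therefore at least $\min\{L,m+\ell-1\}$, with equality when $S$ is an arc. It follows that

$$n^*=\sum_w\omega_w.\tag{5}$$

Fix $j$ with $e_j\le2b_2$ and delete $E_j$ from the cycle. In the remaining cycle of length $L-e_j$, let $S$ consist of $m$ consecutive ESs with a uniformly random start. What remains of the arc of $w$ is empty or is an arc of length at most $\ell_w$. It meets $S$ with probability at most

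$$\min\Big\{1,\frac{m+\ell_w-1}{L-e_j}\Big\}\le\frac{L}{L-e_j}\,\omega_w.$$

Apply Lemma 1 to $T=[L]\setminus S$ and take expectations:

$$\sum_{w\text{ holds }j}\omega_w\ge(2b_1+1)\Big(1-\frac{e_j}{L}\Big)\ge(2b_1+1)\Big(1-\frac{e_j}{2b_2+1}\Big).$$

Summing over these $j$ and using (4) and (5) gives $r_wn^*\ge(2b_1+1)k^*$. ■

### B. Coding Scheme Achieving the Bound

Put $k_0=\lceil k^*\rceil$.

**Theorem 2.** *Consider any topology and any $r_s$, and let $q$ be sufficiently large in terms of $n$, $L$ and $d$. Secure schemes exist with the following loads.*

*(a) If $t=n^*/(2b_1+1)$ is an integer that divides every $n_A$, then $r_w=\lceil r_w^*\rceil$.*

*(b) If $2b_1+2R\le n^*$, then $r_w\le\lceil(2b_1+2R)k_0/n^*\rceil$.*

*In both cases each device broadcasts $d$ symbols. ES $i$ sends at most $\min\{\Delta,2\}\,d+2f_i$ symbols, plus $d$ more if $r_s>0$.*

Loads are integers, so (a) is exactly optimal whenever (3) applies. For non-cyclic topologies with $r_s>0$, it is optimal within a factor $n/n^*$, up to rounding.

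We use the following standard *polynomial code* [4], [5]. Place $h\le N$ copies of each of $k'$ partitions on $N$ nodes in round-robin order. Each node then holds at most $\lceil hk'/N\rceil$ partitions. Give the nodes distinct points $\alpha_w\in\mathbb F$ and set

$$P(\xi)=\sum_j\mathbf g_j\prod_{w\text{ does not hold }j}(\xi-\alpha_w).\tag{6}$$

Node $w$ can compute $P(\alpha_w)$. These values form a vector-valued Reed–Solomon codeword, in a code of dimension $N-h+1$ and distance $h$. The coefficient of $\xi^{N-h}$, which we call the *top coefficient*, is the sum of the $k'$ gradients.

**Step 1. Allocation to the ESs:** Apply (6) to the $L$ ESs, with $h=2b_2+1$ and $k-k_0=\lfloor r_sL/(2b_2+1)\rfloor$ partitions. Each ES holds at most $r_s$ partitions and sends one vector. The PS corrects $b_2$ errors and obtains the sum of these gradients. This step is omitted if $r_s=0$. It remains to deliver the sum $\mathbf s$ of the other $k_0$ gradients.

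**Step 2. Design of the ballots:** We choose integers $0\le x_A\le n_A$ such that

$$\sum_{A\not\subseteq T}x_A\ge2b_1+1\quad\text{whenever }|T|=2b_2.\tag{7}$$

Every ES in $A$ converts the words it hears from region $A$ into $x_A$ vectors, its ballots. They will have the following property.

(V) *If region $A$ has $\beta_A$ Byzantine devices, then at each ES in $A$, at least $x_A-\beta_A$ of the ballots from $A$ equal $\mathbf s$.*

Case (a). Divide region $A$ into $x_A=n_A/t$ teams of $t$ devices. Each team splits the $k_0$ partitions as evenly as possible, and each device sends the sum of its gradients. A ballot is the sum of the words heard from one team. A Byzantine device affects only its own team, so (V) holds. The left side of (7) is at least $n^*/t=2b_1+1$. The load is $\lceil k_0/t\rceil=\lceil k^*/t\rceil=\lceil r_w^*\rceil$.

Case (b). Let $\theta=(2b_1+2R)/n^*\le1$, $h_A=\lfloor\theta n_A\rfloor$ and $x_A=(h_A-1)_+$. Since $x_A>\theta n_A-2$, the left side of (7) exceeds $\theta n^*-2R=2b_1$. Regions with $x_A=0$ are unused. Every other region applies (6) to the $k_0$ partitions with $N=n_A$ and $h=h_A$. The load is at most $\lceil\theta k_0\rceil$.

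We choose the evaluation points using [13, Theorem 1.5]. For given $N,\kappa,\ell$, that theorem provides a constant $c$ with the following property. With probability at least $1-c/q$, a Reed–Solomon code of length $N$ and dimension $\kappa$ with random evaluation points satisfies

$$\sum_{a=0}^{\ell}\operatorname{dist}(z_a,y)>\ell(N-\kappa)\tag{8}$$

for every word $y$ and all distinct codewords $z_0,\dots,z_\ell$. Here $\operatorname{dist}$ is Hamming distance.

For large $q$, a union bound gives distinct points for which (8) holds for all $1\le\ell\le N$. The inequality extends to vector-valued codewords. Indeed, a random linear functional $\mathbb F^d\to\mathbb F$ merges two of the $\ell+1$ codewords with probability at most $\binom{\ell+1}{2}/q<1$, and no functional increases distances. In our code, $N-\kappa=h_A-1=x_A$.

On hearing $y$, the ES casts $(x_A-\operatorname{dist}(z,y))_+$ ballots for the top coefficient of each codeword $z$. Suppose $\ell+1\le N+1$ codewords each receive a ballot. Together they receive at most $(\ell+1)x_A-\ell x_A=x_A$, by (8) for $\ell\ge1$ and trivially for $\ell=0$. Since $x_A<N+1$, there cannot be $N+1$ such codewords. So at most $x_A$ ballots are cast, and the ES pads them to $x_A$ with zero vectors. The transmitted codeword is within distance $\beta_A$ of $y$, which proves (V).

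**Step 3. Design of the ES message:** ES $i$ has $X_i=\sum_{A\ni i}x_A\le f_i$ ballots, listed region by region. It groups them into *classes* of equal value. Its *header* gives a class label for each ballot and takes $X_i$ symbols. For a class with $c$ ballots and value $\mathbf y$, it also sends a *share*, defined as follows.

- If $\Delta\le2$, the share is $\mathbf y$ when $c>X_i/(\Delta+1)$, and is empty otherwise. At most $\Delta$ shares are nonempty.
- If $\Delta\ge3$, read $\mathbf y$ as the coefficient list of a polynomial of degree less than $d$. Each ES owns $d$ evaluation points, and all $Ld$ points are distinct. The share consists of the values of this polynomial at the first

$$\min\{d,\lceil2dc/X_i\rceil\}\tag{9}$$

points of ES $i$. The class sizes sum to $X_i$, so the shares occupy at most $2d+X_i$ symbols.

The header determines the length of every share. The total length is as claimed in Theorem 2.

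**Step 4. Design of the decoder:** An *explanation* of a vector $\mathbf y$ has three parts: a set $F$ of at most $b_2$ ESs, integers $\beta_A\ge0$ with $\sum_A\beta_A\le b_1$, and a set $C_i$ of ballot positions for each ES $i\notin F$. For every $i\notin F$ we require:

- (E1) Either $C_i$ is empty, or it is a class in the header of ES $i$ whose received share is the one prescribed for the value $\mathbf y$.
- (E2) For each region $A\ni i$, the set $C_i$ contains at least $x_A-\beta_A$ of the ballots from $A$.

The PS outputs a vector that has an explanation. By (V), the true sum $\mathbf s$ has one: take $F$ and $\beta_A$ from the actual attack, and let $C_i$ be the ballots equal to $\mathbf s$. The next lemma therefore completes the proof of Theorem 2.

**Lemma 2.** *Under (7), at most one vector has an explanation.*

*Proof:* Suppose $\mathbf y\ne\mathbf y'$ have explanations $(F,\beta,C)$ and $(F',\beta',C')$. Choose $T\supseteq F\cup F'$ with $|T|=2b_2$, and put $\gamma_A=\beta_A+\beta'_A-x_A$. By (7),

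$$\sum_{A\not\subseteq T}\gamma_A<0.\tag{10}$$

Let $S=\{i\notin T:C_i=C_i'\ne\emptyset\}$. If $i\notin T\cup S$, then $C_i$ and $C_i'$ are disjoint. For each $A\ni i$, (E2) then gives $(x_A-\beta_A)+(x_A-\beta'_A)\le x_A$, that is, $\gamma_A\ge0$. Every region in (10) that avoids $S$ contains such an $i$. Hence $S\ne\emptyset$ and

$$\Gamma:=\sum_{A\cap S\ne\emptyset}\gamma_A<0.\tag{11}$$

For $i\in S$, let $c_{i,A}$ count the ballots of $C_i$ from region $A$, and let $c_i=|C_i|$. Applying (E2) to both explanations gives

$$\gamma_A\ge x_A-2c_{i,A}\qquad(i\in A\cap S).\tag{12}$$

By (E1), the values $\mathbf y$ and $\mathbf y'$ give the same share for $C_i$ at every $i\in S$.

Case 1) $\Delta\le2$. Since $\mathbf y\ne\mathbf y'$, these shares are empty. Thus $(\Delta+1)c_i\le X_i$ for all $i\in S$. For a region meeting $S$, put $a=|A\cap S|$ and $c=\min_{i\in A\cap S}c_{i,A}$. Using $1\le a\le\Delta$, $0\le c\le x_A$ and (12),

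$$\sum_{i\in A\cap S}\big(x_A-(\Delta+1)c_{i,A}\big)\le a(x_A-c)-a\Delta c\le\Delta(x_A-2c)\le\Delta\gamma_A.$$

Summing over these regions gives $\Delta\Gamma\ge\sum_{i\in S}(X_i-(\Delta+1)c_i)\ge0$. This contradicts (11).

Case 2) $\Delta\ge3$. Distinct polynomials of degree less than $d$ agree at fewer than $d$ points. So the lengths (9) of the shares for $C_i$, $i\in S$, sum to less than $d$. None of them equals $d$, and therefore $\sum_{i\in S}2c_i/X_i<1$. Choose $i_0\in S$ with the largest $X_{i_0}$. Then $2\sum_{i\in S}c_i<X_{i_0}$.

Apply (12) at $i_0$ to the regions containing $i_0$. For every other region meeting $S$, use $\gamma_A\ge-2c_{i,A}$ at one $i\in A\cap S$. We obtain

$$\Gamma\ge X_{i_0}-2c_{i_0}-2\sum_{i\in S\setminus\{i_0\}}c_i>0,$$

which again contradicts (11). ■

For $\Delta\le2$, construction (a) also works over $\mathbb R$, and the ESs only add and compare the device messages. We make no efficiency claim for the search at the PS or for the list decoding in (b).

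### C. A Single-Vector Scheme for Many Cells

The term $2R$ in Theorem 2(b) is costly when there are many more cells than Byzantine devices. Concatenation handles this regime.

**Theorem 3.** *Let the topology be cyclic, let $q>n$, and suppose $h_1:=\lceil(2b_1+1)/m\rceil\le n/L$. There is a secure scheme with*

$$r_w\le\frac{\big(2b_1+(2b_2+1)h_1\big)k_0}{n}+2.\tag{13}$$

*Each device sends $d$ symbols. Each ES sends $d+1$ symbols, plus $d$ more if $r_s>0$.*

*Proof:* Keep Step 1. Assign each device to the first ES of its arc, so that each ES gets $n/L$ devices. Put $h_2=2b_2+\lceil(2b_1+1)/h_1\rceil\le L$.

Apply (6) across the $L$ cells with $h=h_2$. The symbol $\mathbf z_i$ of cell $i$ is a sum of at most $\lceil h_2k_0/L\rceil$ scaled gradients. Apply (6) with $h=h_1$ to these scaled gradients on the devices assigned to ES $i$. The load is at most $h_1h_2k_0/n+2$. Since $h_1h_2\le2b_1+(2b_2+1)h_1$, this gives (13).

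ES $i$ finds an inner codeword nearest to what it hears. It sends the top coefficient $\hat{\mathbf z}_i$ and the distance $\delta_i$. If $\beta_i$ of its assigned devices are Byzantine, then $\beta_i\ge\delta_i$. If also $\hat{\mathbf z}_i\ne\mathbf z_i$, the triangle inequality gives $\beta_i\ge h_1-\delta_i$.

Suppose two executions with different $\mathbf s$ look the same to the PS. Their outer codewords differ at $h_2-2b_2$ or more ESs that are honest in both. At each such ES, $\hat{\mathbf z}_i$ is wrong in at least one execution, so $\beta_i+\beta_i'\ge h_1$. Hence $2b_1\ge(h_2-2b_2)h_1\ge2b_1+1$, a contradiction. ■

If $L\ge2b_1+2b_2+1$, then $h_1=1$, and each of the $k_0$ partitions lies on $2b_1+2b_2+1$ devices.

### D. Necessity of Two Vectors

For disjoint cells and $r_s=0$, Theorem 2(a) attains the minimum load with one vector and a header. With overlap this can be impossible, even for nonlinear schemes with unlimited device messages.

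**Theorem 4.** *Let $r_s=0$, let $t$ divide $k$, and suppose each ES message takes at most $q^{\rho d}$ values.*

*(a) Let $x\ge5$ be odd. On the ring with $L=4$, $u=0$, $v=tx$, $b_2=1$ and $2b_1+1=3x$, every secure scheme with $r_w=r_w^*$ has $\rho\ge3/2$.*

*(b) Let $p\ge2$ be even, and set $L=p+2$, $b_1=p-1$ and $b_2=p/2$. There is a topology on which every secure scheme with $r_w=r_w^*$ has $\rho\ge2-4/L$.*

*In both cases $r_w^*=k/t$, and the divisibility condition of Theorem 2(a) holds.*

*Proof:* For (b), name the ESs $1,\dots,p,\sigma,\tau$. For each $i\in[p]$, put $t$ devices in each of the regions

$$A_i=([p]\setminus\{i\})\cup\{\sigma\},\qquad A_i'=([p]\setminus\{i\})\cup\{\tau\}.$$

The pair $\{i,\tau\}$ misses only $A_i$, the pair $\{i,\sigma\}$ misses only $A_i'$, and every other pair hears all devices. Set $x=1$ in this case.

In both topologies, $L=2b_2+2$, every region has $tx$ devices, and $2b_1+1=(R-1)x$. A pair of ESs misses at most one region, and every region is missed by some pair. Thus $n^*=(2b_1+1)t$, which proves the last sentence of the theorem.

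*The placement is forced.* At load $k/t$, the devices outside a given region hold at most $(2b_1+1)k$ copies in total. Lemma 1 requires $2b_1+1$ copies of each partition there, so equality holds for every partition. As this is true for every region, each partition has exactly $x$ holders in each region.

Set $\mathbf g_j=\mathbf 0$ for $j\ge2$. Devices not holding partition 1 then send constants, and we leave them honest. Let $M_i$ be the set of holders heard by ES $i$. Let $\phi_w(\mathbf y)$ be the message of holder $w$ when $\mathbf g_1=\mathbf y$.

If only devices are attacked, the messages of any two ESs must determine $\mathbf g_1$. Otherwise, the remaining $2b_2$ ESs could be split and corrupted as in Lemma 1.

*Information inequalities.* Fix a partition of $M_i$ into blocks, and give each block $C$ an independent uniform vector $Y_C$. Let $Z_i$ be the message of ES $i$ when it hears $\phi_w(Y_C)$ from each $w\in C$, for every block $C$. Define $\lambda_i(C)=I(Y_C;Z_i)/(d\log q)$. Since the $Y_C$ are independent,

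$$\sum_C\lambda_i(C)\le\frac{H(Z_i)}{d\log q}\le\rho.\tag{14}$$

For distinct ESs $i,i'$ and a block $C$ of $M_i$, we claim the following.

(I) If $C'$ is a block of $M_{i'}$ and $|(M_i\setminus C)\cup(M_{i'}\setminus C')|\le b_1$, then $\lambda_i(C)+\lambda_{i'}(C')\ge1$.

(II) If $U=M_i\setminus C$ satisfies $2|U|+|M_{i'}\setminus U|\le2b_1$, then $\lambda_i(C)=1$.

For (I), couple the two experiments by setting $Y_C=Y_{C'}=Y$ and keeping all other vectors independent. Every outcome arises from an execution with $\mathbf g_1=Y$ and Byzantine set $(M_i\setminus C)\cup(M_{i'}\setminus C')$. So $(Z_i,Z_{i'})$ determines $Y$. The two messages are independent given $Y$, and hence

$$d\log q=I(Y;Z_i,Z_{i'})\le I(Y;Z_i)+I(Y;Z_{i'}).$$

For (II), suppose one value of $Z_i$ occurs both with $Y_C=\mathbf y$ and with $Y_C=\mathbf y'\ne\mathbf y$. Split $M_{i'}\setminus U$ into sets $V,V'$ of size at most $b_1-|U|$. Consider input $\mathbf y$ with Byzantine set $U\cup V'$, and input $\mathbf y'$ with Byzantine set $U\cup V$. In both, the adversary can make ES $i$ send that value. In both, it can also make ES $i'$ hear $\phi_w(\mathbf y')$ from $V'$ and $\phi_w(\mathbf y)$ from the rest of $M_{i'}$. The two messages then fail to determine $\mathbf g_1$, a contradiction. So $Z_i$ determines $Y_C$.

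*Part (a).* Let $H_{12},H_{23},H_{34},H_{41}$ be the holders in the four regions. Pick $w\in H_{12}$ and $w'\in H_{34}$. Partition $M_2$ into $H_{23}\cup\{w\}$ and $H_{12}\setminus\{w\}$. Partition $M_3$ into $H_{23}\cup\{w'\}$ and $H_{34}\setminus\{w'\}$.

Since $2(x-1)+(x+1)=2b_1$, claim (II) with $(i,i')=(2,1)$ and $(3,4)$ gives

$$\lambda_2(H_{23}\cup\{w\})=\lambda_3(H_{23}\cup\{w'\})=1.$$

Since $|H_{23}\cup\{w,w'\}|=x+2\le b_1$, claim (I) gives

$$\lambda_2(H_{12}\setminus\{w\})+\lambda_3(H_{34}\setminus\{w'\})\ge1.$$

Adding these and using (14), we get $2\rho\ge3$.

*Part (b).* Let $w_i,w_i'$ be the holders in $A_i,A_i'$, and put $W=\{w_1,\dots,w_p\}$ and $W'=\{w_1',\dots,w_p'\}$. Partition $M_\sigma=W$ and $M_\tau=W'$ into singletons. For $i\in[p]$, partition $M_i$ into $W\setminus\{w_i\}$ and $W'\setminus\{w_i'\}$. Both blocks have $b_1$ elements, so (I) gives

$$\lambda_i(W'\setminus\{w_i'\})+\lambda_\sigma(\{w_i\})\ge1,\qquad\lambda_i(W\setminus\{w_i\})+\lambda_\tau(\{w_i'\})\ge1.$$

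Summing over $i$ and using (14) gives $(p+2)\rho\ge2p$, that is, $\rho\ge2-4/L$. ■

### E. Optimal Load Allocation

As in [1], suppose a device computes $P_w$ partitions per second and an ES computes $P_s$.

**Corollary 1.** *In a cyclic topology, the computation time of every secure scheme satisfies*

$$\max\Big\{\frac{r_s}{P_s},\frac{r_w}{P_w}\Big\}\ge T^*:=k\Big(\frac{n^*P_w}{2b_1+1}+\frac{LP_s}{2b_2+1}\Big)^{-1}.$$

*Under the assumptions of Theorem 2(a), equality is attained by $r_s=P_sT^*$ and $r_w=P_wT^*$ whenever these are integers.*

*Proof:* Inequality (3) reads $k\le n^*r_w/(2b_1+1)+Lr_s/(2b_2+1)$. Bounding each load by its speed times the computation time gives the lower bound. The stated loads satisfy (3) with equality, so Theorem 2(a) attains them. ■

## IV. Comparison with TiBroco

On a ring with $b_2\ge1$, equation (5) gives $n^*=mu+(m+1)v$. The ratio of the right side of (1) to $r_w^*$ is

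$$\frac{(2b_2+1)n^*}{L(u+2v)}=1+\frac{(m-1)\big(2b_2u+(2b_2-1)v\big)}{L(u+2v)}.$$

The two loads agree when $L=2b_2+1$, and $r_w^*$ is strictly smaller for every larger $L$. As $L\to\infty$, the ratio tends to $(2b_2+1)(u+v)/(u+2v)$. The comparison reverses when $b_2=0$ and the cells overlap. Then $n^*=n<\sum_if_i$, so Theorem 1 is strictly stronger than (1).

The table evaluates $r_w/k$ from the formulas above, for $r_s=0$ and large $k$. Vector counts exclude headers.

| $(L,u,v)$ | $(b_1,b_2)$ | Value of (1) | Lower bound (3) | Achieved | Vectors per ES |
|---|---|---|---|---|---|
| $(12,30,30)$ | $(25,2)$ | 0.2361 | 0.1000 | 0.1000 (Thm. 2) | 2 |
| $(13,60,0)$ | $(22,2)$ | 0.2885 | 0.0833 | 0.0833 (Thm. 2) | 1 |
| $(100,10,10)$ | $(20,5)$ | 0.1503 | 0.0227 | 0.0255 (Thm. 3) | 1 |

## V. Conclusion

Under a system-wide adversary budget, the redundancies of the two tiers need not multiply. When the ESs do not compute, or the topology is cyclic, the device load is at least $(2b_1+1)k^*/n^*$. Under a divisibility condition and over a large field, end-to-end voting attains this load. It spends at most two vectors and a header per ES on the device results, and no smaller constant works for all topologies. The best constant for $\Delta=2$ lies between $3/2$ and $2$ and remains open. So do the exact load with one vector in overlapping cells and a closed form for computing ESs in non-cyclic topologies.
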